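\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Whose Turn to Preprocess? When Age-Optimal Schedules for Identical Sources on Reliable Channels Repeat Every $N+k$ Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A device that can preprocess its status updates has several updating modes, which differ in duration and energy. Over a reliable channel, alternating between two modes can give a lower sum of age of information (AoI) and energy than either mode alone. We ask what replaces this alternation when $N$ identical sources share $k$ identical reliable units, each handling one update from sampling to delivery. For any finite menu of deterministic modes and any non-decreasing unbounded age penalty, we prove that if $N=1$ or $k=1$, then some optimal schedule polls the sources in round-robin order, has equal peak ages, and repeats its modes every $N+k$ updates. This period can be necessary even with two modes. Conversely, for every $N,k\ge2$ there is a menu for which no schedule of this form is optimal. Except possibly for three of these pairs $(N,k)$, 18 modes can force an arbitrarily long period under linear age, and can exclude every periodic schedule when age is rounded down to whole slots. Nevertheless, under linear age, a schedule of period $N+k$ is always within a factor $1+\min\{1/16,1/(N+k)\}$ of the optimum.
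\end{abstract}

\section{Introduction}

Monitoring applications in the Internet of Things need recent measurements. Freshness is commonly measured by the age of information (AoI), the time since the newest delivered sample was taken \cite{kaul}. A device with a processor can send a sample as it is, or can first compress it. These choices, which we call modes, take different amounts of time and energy.

Wang \emph{et al.} \cite{wang} studied this choice for one source and two modes. For a reliable channel, they found parameters at which the optimal device preprocesses every second update \cite[Secs.~IV-A and V-B]{wang}, although nothing in the system varies with time. This raises two questions. Why is the period two? And what takes its place when there are more modes, more sources, or more hardware? We show that the period two is the number of sources plus the number of updates that can be handled at once, and we determine exactly when this rule holds.

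Mode selection has mostly been studied for a single source. The value of waiting between updates was established in \cite{sun}. In \cite{arafa}, the delay of each update is controlled by its energy over a finite horizon, and the optimal update times for a \emph{given} sequence of delays are found by water-filling. Two lossy transmission rates are treated in \cite{yao}, discrete blocklengths without feedback in \cite{wegener}, processor speeds in \cite{zhou}, and servers with different costs in \cite{akar}.

For several sources, maximum-age-first scheduling is optimal on one channel whose delays cannot be controlled \cite{bedewy}. Optimal cyclic schedules for two heterogeneous sources are derived in \cite{gamgam}. In \cite{tripathi}, each source is assigned a fixed processing time and is then scheduled by a Whittle index, and an index policy is also suggested in \cite[footnote~1]{wang}. To our knowledge, the exact optimum has not been determined when several sources, or several parallel units, are combined with a choice of mode for every update.

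We consider $N$ identical sources, $k$ identical reliable units, and a finite menu of deterministic modes. As in \cite{wang}, a unit is occupied during both preprocessing and transmission. The contributions are as follows.
\begin{itemize}
\item We introduce \emph{wrap-around schedules}, in which each unit polls the $N$ sources cyclically while repeating a list of $N+k$ modes. If $\min(N,k)=1$, one of them is optimal, for every menu and every non-decreasing unbounded age penalty. With two modes and linear age, the period $N+k$ can be necessary.
\item For every $N,k\ge2$, we give a menu for which no wrap-around schedule is optimal under linear age. If also $(N,k)\notin\{(2,2),(2,4),(4,2)\}$, the optimal period has no bound even for 18 modes. For these pairs, when age is rounded down to whole slots and durations are real, there may be no periodic optimum at all.
\item Under linear age, we show that the best wrap-around schedule loses at most $6.25\%$ for all $N$, $k$ and menus, and at most a fraction $1/(N+k)$.
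\end{itemize}

Section II describes the model. Section III derives the optimal schedule for $\min(N,k)=1$, and Section IV treats $N,k\ge2$. Section V gives numerical examples and Section VI concludes. The proofs are in the Appendix.

\section{System Model}

There are $N$ sources and $k$ units, and we write
\[M=N+k.\]
A unit consists of a processor and a transmitter. The \emph{menu} is a finite set of modes. Mode $i$ has duration $L_i>0$ and weighted energy $C_i\ge0$. We take the durations to be distinct, since of two modes with the same duration only the cheaper is needed. The reliable-channel model of \cite{wang} has $N=k=1$ and two modes, direct transmission and preprocessing followed by transmission.

Time is continuous and samples are generated at will. An update $u$ has a source, a mode and a sampling time $S_u\ge0$. It costs $C_u$ and is delivered at $D_u=S_u+L_u$, where $(L_u,C_u)$ are the parameters of its mode. A \emph{schedule} is a collection of updates such that no instant lies in more than $k$ of the intervals $[S_u,D_u)$. Different units may work on the same source at once.

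The AoI $\Delta_r(t)$ of source $r$ is $t$ minus the largest sampling time among its delivered updates, and equals $t$ before its first delivery. The age penalty $f:[0,\infty)\to[0,\infty)$ is non-decreasing and unbounded, and $F(x)=\int_0^xf$. \emph{Linear age} means $f(x)=x$. The cost per source is
\begin{equation}
J=\limsup_{T\to\infty}\frac1{NT}\Big[\sum_{r}\int_0^Tf(\Delta_r(t))\,dt+\sum_{S_u<T}C_u\Big],
\end{equation}
and $J^*$ is its infimum over all schedules.

A schedule on the whole real line that serves every source is \emph{periodic} if a shift by some $T>0$ maps it to itself, up to a renaming of the sources. Its cost is that of its updates with $S_u\ge0$. Its \emph{length} is the number of updates in a shortest period.

\section{Optimal Update Schedule}

\subsection{Reduction to Periodic Schedules}

\begin{lem}\label{lem:per}
$J^*$ is the infimum of $J$ over periodic schedules.
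\end{lem}
\begin{IEEEproof}See Appendix \ref{app:per}.\end{IEEEproof}

An update is \emph{redundant} if another update of the same source is sampled no earlier and delivered no later. Deleting redundant updates, while keeping one of any identical copies, changes no age. We may therefore assume that schedules are \emph{ordered}: the updates of each source form a sequence along which both $S_u$ and $D_u$ are non-decreasing.

Let $u^+$ be the successor of $u$ in this sequence. Between $D_u$ and $D_{u^+}$, the age of the source rises from $L_u$ to the \emph{peak} $X_u=D_{u^+}-S_u\ge L_u$. For an ordered schedule of period $T$, summing over one period gives
\begin{equation}\label{eq:cost}
\begin{aligned}
NTJ&=\textstyle\sum_u\big[F(X_u)-F(L_u)+C_u\big],\\
NT&=\textstyle\sum_u(X_u-L_u).
\end{aligned}
\end{equation}
The total idle time per period is $W=kT-\sum_uL_u\ge0$.

It is useful to center (\ref{eq:cost}) at a target peak $P>0$ and to put a price $\nu\ge0$ on unit time. Define
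\begin{align*}
G(x)&=F(x)-F(P)-f(P)(x-P)\ge0,\\
\theta&=f(P)-\nu k/N .
\end{align*}
Substituting these into (\ref{eq:cost}) yields
\begin{multline}\label{eq:id}
NT(J-\theta)=\sum_uG(X_u)+\nu W\\+\sum_u\big[C_u+\nu L_u-G(L_u)\big].
\end{multline}

Next, list all sampling times as $(s_j)_{j\in\Z}$ and all delivery times as $(e_j)_{j\in\Z}$, both in non-decreasing order. Let $A(t)=\max\{j:s_j\le t\}$ and $B(t)=\max\{j:e_j\le t\}$. Align the indices so that $A(t)-B(t)$ is the number of updates in progress. Since this number lies between $0$ and $k$,
\begin{equation}\label{eq:cap}
s_j\le e_j\le s_{j+k}.
\end{equation}
The following lemma removes the assignment of updates to sources from our lower bounds.

\begin{lem}\label{lem:sort}
In an ordered periodic schedule, let $\hat X_j=e_{j+N}-s_j$. If $H$ is $F$ plus an affine function, then $\sum_uH(X_u)\ge\sum_jH(\hat X_j)$ over one period.
\end{lem}
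\begin{IEEEproof}See Appendix \ref{app:sort}.\end{IEEEproof}

\subsection{Structural Analysis}

Choose a list of $M$ modes, with repetitions allowed, and extend it periodically to $(m_i)_{i\in\Z}$. Let $\Sigma$ be the total duration of the list. Choose a peak $X$ such that
\begin{equation}\label{eq:feas}
X\ge\max_iL_{m_i},\qquad kX\ge\Sigma.
\end{equation}
Put $w=(kX-\Sigma)/N$ and $T=X+w$. Let $a_0=0$ and $a_{i+1}=a_i+L_{m_i}+w$.

In the \emph{wrap-around schedule}, unit $r\in\{0,\dots,k-1\}$ starts its $i$-th update at time $a_i+rT$, in mode $m_i$, for source $i+r\bmod N$. Thus it waits for a time $w$ after each update. The staggering of the units is a periodic form of McNaughton's wrap-around rule \cite{mcn}.

\begin{lem}\label{lem:wrap}
A wrap-around schedule is ordered and has $M$ updates per period $T$. All its peaks equal $X$, and its cost is
\begin{equation}\label{eq:wrap}
\frac{\sum_{i=1}^M[F(X)-F(L_{m_i})+C_{m_i}]}{MX-\Sigma}.
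\end{equation}
\end{lem}
\begin{IEEEproof}
Write $(i,r)$ for the update above. Since $a_{i+M}=a_i+kT$, we may let $r$ range over $\Z$ and identify $(i+M,r)$ with $(i,r+k)$. The updates of each source then form one chain $(i,r),(i-1,r+1),\dots$. The step leaving $(i,r)$ advances the sampling time by $X-L_{m_{i-1}}\ge0$ and the delivery time by $X-L_{m_i}\ge0$, so its peak is $X$. A shift by $T$ maps $(i,r)$ to $(i,r+1)$. Now apply (\ref{eq:cost}).
\end{IEEEproof}

There are finitely many lists, and (\ref{eq:wrap}) is continuous in $X$ and tends to infinity with $X$. Hence a best wrap-around schedule exists. We denote its cost by $J_{\rm w}$.

\begin{thm}\label{thm:law}
If $N=1$ or $k=1$, then $J_{\rm w}=J^*$ for every menu and every non-decreasing unbounded penalty.
\end{thm}
\begin{IEEEproof}See Appendix \ref{app:law}.\end{IEEEproof}

On one unit, a peak spans a full polling round plus one more update. Equal peaks therefore call for a mode pattern of period $N+1$, although the polling has period $N$. As a result, the duty of preprocessing rotates among the sources.

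The cost (\ref{eq:wrap}) does not depend on the order of the list, so with two modes only $M+1$ lists need to be compared. For linear age it equals
\begin{equation}\label{eq:lin}
\bar L+\frac y2+\frac{\bar C-v/2}{y},\qquad y=X-\bar L,
\end{equation}
where $\bar L$ and $v$ are the mean and variance of the durations in the list, and $\bar C$ is its mean energy. The best feasible $y$ is
\[\max\Big\{N\bar L/k,\ \max_iL_{m_i}-\bar L,\ \sqrt{(2\bar C-v)^+}\Big\}.\]
In (\ref{eq:lin}), variance in the durations acts as a reduction in energy, which favors mixing modes. The next theorem shows that the full period can be needed.

\begin{thm}\label{thm:tight}
Let the age be linear, and let $N,k\ge1$, $0<q<M$ and $0<L_1<L_2$. Assume that $(M-q)L_1+qL_2>kL_2$, which is automatic if $k=1$. Then there are energies $C_1,C_2>0$ such that $J_{\rm w}=J^*$ and every optimal periodic schedule uses mode 2 in exactly a fraction $q/M$ of its updates. If $k=1$, every such schedule serves every source in both modes.
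\end{thm}
\begin{IEEEproof}See Appendix \ref{app:tight}.\end{IEEEproof}

For $q=1$, the length of every optimal periodic schedule is thus a multiple of $N+k$.

\begin{rem}
For $k=1$, Theorem \ref{thm:law} also solves the slotted reliable-channel model of \cite{wang}, without the age cap and for any $N$. Take integer durations and $f(x)=\lfloor x\rfloor$. Then (\ref{eq:wrap}) is monotone between consecutive integers, so $X$ can be taken to be an integer. The $N$ waits of each polling round can be merged into one wait of $X-\Sigma$ slots without changing any peak.
\end{rem}

\section{Case Study: Several Sources Sharing Several Units}

\subsection{Failure of the Period $N+k$}

When $N,k\ge2$, a short update of one source can overtake a long update of another without making it redundant. This extra freedom makes the condition in Theorem \ref{thm:law} necessary.

\begin{thm}\label{thm:fail}
Let $N,k\ge2$.

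A) There is a menu for which $J_{\rm w}>J^*$ under linear age.

\noindent If $(N,k)\notin\{(2,2),(2,4),(4,2)\}$, the following also hold.

B) For every $Q$, there is a menu of at most 18 modes with integer durations for which, under linear age, no periodic schedule of length at most $Q$ is optimal.

C) There is a menu of at most 18 modes with real durations for which, under $f(x)=\lfloor x\rfloor$, an optimal schedule exists but no periodic schedule is optimal.
\end{thm}
\begin{IEEEproof}See Appendix \ref{app:fail}.\end{IEEEproof}

The idea behind B) and C) is to choose durations for which nearly equal peaks force different units to use different mixtures of modes. After a small perturbation of the durations, such units cannot return to the same relative position quickly unless they idle.

To state the first step, fix $P>0$ and a finite set $\Lambda\subset(0,P)$. An \emph{$\eta$-pattern} consists of a non-decreasing sequence $(t_j)_{j\in\Z}$, a bijection $\pi$ of $\Z$ with $\pi(j)>j$, and labels $\ell_j\in\Lambda$, such that
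\begin{equation}\label{eq:pat}
|t_{j+M}-t_j-P|\le\eta,\qquad|t_{\pi(j)}-t_j-\ell_j|\le\eta.
\end{equation}
We also require $t_{j+1}-t_j$, $\pi(j)-j$ and $\ell_j$ to be periodic in $j$. The orbits of $\pi$ are called \emph{tracks}, and they represent the units. The pattern is \emph{balanced} if each label occurs equally often on all tracks in a common period.

\begin{lem}\label{lem:pat}
Let $N,k\ge2$ and $(N,k)\notin\{(2,2),(2,4),(4,2)\}$. There are $P$, a set $\Lambda$ of at most nine labels, and $\eta>0$ such that a $0$-pattern with $k$ tracks exists, but no $\eta$-pattern with $k$ tracks is balanced.
\end{lem}
\begin{IEEEproof}See Appendix \ref{app:pat}.\end{IEEEproof}

\subsection{Near-Optimality of the Period $N+k$}

Under linear age, longer periods gain little.

\begin{thm}\label{thm:approx}
Under linear age, for all $N$, $k$ and every menu,
\[\frac{J_{\rm w}}{J^*}\le1+\min\Big\{\frac1{N+k},\ \frac{N+k}{8Nk^2}\Big\}.\]
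\end{thm}
\begin{IEEEproof}See Appendix \ref{app:approx}.\end{IEEEproof}

The second term is at most $1/16$ for $N,k\ge2$. Together with Theorem \ref{thm:law}, this gives $J_{\rm w}\le\frac{17}{16}J^*$ under linear age in all cases. For $N\ge k$, the relative loss is at most $1/(4k^2)$.

\section{Numerical Results}

Both examples use linear age and are evaluated directly from the formulas above.

\subsection{Two Sources on One Unit}

The first special-case experiment in \cite{wang} has $(L,C)=(5,15\omega)$ for direct transmission and $(6,123\omega/32)$ for preprocessing, where $\omega$ is the energy weight. Take $N=2$, $k=1$ and $\omega\le3$. By (\ref{eq:lin}), no list benefits from waiting. The costs, rounded, are as follows.
\begin{center}
\begin{tabular}{ccc}
\hline
Share preprocessed & Cost & Optimal for $\omega$ in\\
\hline
$0$ & $10.000+1.500\,\omega$ & $[0,1.48]$\\
$1/3$ & $10.656+1.058\,\omega$ & $[1.48,1.71]$\\
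$2/3$ & $11.324+0.667\,\omega$ & $[1.71,1.95]$\\
$1$ & $12.000+0.320\,\omega$ & $[1.95,3]$\\
\hline
\end{tabular}
\end{center}
The single alternating regime of \cite{wang} splits into two regimes of period three.

\subsection{Two Sources on Two Units}\label{sec:ex}

Take $N=k=2$ and the modes $(10,534)$, $(24,155)$ and $(32,28)$. Let updates $0,\dots,4$ occupy
\[[0,32),\quad[10,20),\quad[20,44),\quad[32,64),\quad[44,54),\]
and let update $j+5$ be update $j$ delayed by $54$. Give updates $0,\dots,4$ the successors $2,4,3,6,5$, and extend this periodically. This defines two sources, with peaks $44,44,44,42,42$. By (\ref{eq:cost}), the cost is $4535/108<42$. Appendix \ref{app:fail} shows that $J_{\rm w}\ge42$ for this menu.

\section{Conclusion}

For identical sources and reliable units, the alternation found in \cite{wang} is the first case of a schedule with period $N+k$. Such a schedule is optimal for all menus and penalties exactly when $\min(N,k)=1$, and it is always nearly optimal under linear age. We have not determined whether the optimal period is bounded for $(N,k)=(2,2)$, $(2,4)$ and $(4,2)$, or whether linear age always admits a periodic optimum. Lossy channels, and preprocessing that does not occupy a unit, are outside our model.

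\appendix

\subsection{Proof of Lemma \ref{lem:per}}\label{app:per}

Take a schedule with $J<\infty$. There are arbitrarily large $T$ with $\sum_rf(\Delta_r(T))\le NJ+1$. Since $f$ is unbounded, the ages at these times are bounded by a constant.

Keep the updates sampled before such a $T$, let them finish, and then update each source once. This fits in an extra time $\tau=(N+1)\max_iL_i$ and has cost $O(1)$. Repeat the result with period $T+\tau$. Each period starts with ages at most $\tau$ instead of zero. This matters only until the first delivery of each source, and so adds $O(1)$. The periodic schedule therefore costs at most $J+o(1)$ as $T\to\infty$.

\subsection{Proof of Lemma \ref{lem:sort}}\label{app:sort}

Consider the intervals $[S_u,D_{u^+})$, of lengths $X_u$. For each source, the number of these that contain $t$ is one more than its number of updates in progress. In total, $N+A(t)-B(t)$ of them contain $t$. For $h\ge0$, at most $B(t+h)-B(t)$ of them end in $(t,t+h]$. Hence at least $(N+A(t)-B(t+h))^+$ contain $[t,t+h]$.

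Exactly this many of the intervals $[s_j,e_{j+N})$ contain $[t,t+h]$. Integrating over one period in $t$ gives
\[\textstyle\sum_u(X_u-h)^+\ge\sum_j(\hat X_j-h)^+,\]
with equality for $h=0$. The lemma follows because $H(x)$ is an affine function plus $\int_{(0,\infty)}(x-h)^+df(h)$.

\subsection{Proof of Theorem \ref{thm:law}}\label{app:law}

We bound every window of $M$ consecutive updates and then sum over windows. This method is familiar from chains with next-to-nearest neighbor interactions \cite{braides}.

Let $\Psi(x)=F(x)-J_{\rm w}x$ and $\phi_X(i)=\Psi(X)-\Psi(L_i)+C_i$. By Lemma \ref{lem:per} and (\ref{eq:cost}), it suffices to show that every ordered periodic schedule satisfies
\begin{equation}\label{eq:goal}
\textstyle\sum_u[\Psi(X_u)-\Psi(L_u)+C_u]\ge0.
\end{equation}

Let $I$ be a list of at most $M$ modes, all with durations at most $X$. We claim that
\begin{equation}\label{eq:star}
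\sum_{i\in I}(X-L_i)\ge NX\ \Longrightarrow\ \sum_{i\in I}\phi_X(i)\ge0.
\end{equation}
For $|I|=M$, the hypotheses are (\ref{eq:feas}), and the conclusion says that (\ref{eq:wrap}) is at least $J_{\rm w}$. If a shorter list violated (\ref{eq:star}), it would contain a mode with $\phi_X(i)<0$. Adding copies of that mode would give a violating list of size $M$.

Below, $L_j$ and $C_j$ refer to the $j$-th update in time order.

\emph{The case $k=1$.} Updates do not overlap, so $\hat X_j\ge L_j+\dots+L_{j+N}$. Applying (\ref{eq:star}) with $X=\hat X_j$ gives
\[M\Psi(\hat X_j)+\sum_{i=j}^{j+N}[C_i-\Psi(L_i)]\ge0.\]
Summing over $j$ and using Lemma \ref{lem:sort} proves (\ref{eq:goal}).

\emph{The case $N=1$.} Here $L_j=e_j-s_j$ and $X_j=e_{j+1}-s_j\ge\max(L_j,L_{j+1})$. Take $k+1$ consecutive updates, numbered $0,\dots,k$, and the $k$ peaks between them. The sum of the peaks minus the sum of the durations is $s_k-e_0$, which is non-negative by (\ref{eq:cap}).

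Pick a shortest update in the window. Match each other update with its adjacent peak on the side of the shortest one. After renumbering, $L_0$ is the smallest duration and the peaks $X_1,\dots,X_k$ satisfy
\begin{equation}\label{eq:win}
X_j\ge L_j,\qquad\sum_{j=1}^kX_j\ge\sum_{j=0}^kL_j.
\end{equation}
We will deduce that
\begin{equation}\label{eq:win2}
\frac{k+1}k\sum_{j=1}^k\Psi(X_j)+\sum_{j=0}^k[C_j-\Psi(L_j)]\ge0.
\end{equation}
Summing (\ref{eq:win2}) over all windows then gives (\ref{eq:goal}).

Let $x^*$ minimize the convex function $\Psi$. Raising a peak below $x^*$ to $x^*$ preserves (\ref{eq:win}) and does not increase the left side of (\ref{eq:win2}). So assume that all $X_j\ge x^*$.

We now level the peaks by water-filling, as in \cite{arafa}. Let $Y$ be the largest number for which $Z_j=\max(Y,L_j)$ satisfies $\sum_{j=1}^kZ_j=\sum_{j=1}^kX_j$. Then $Y\ge\min_jX_j\ge\max(x^*,L_0)$. If $\psi$ is the right derivative of $\Psi$ at $Y$, convexity gives
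\[\Psi(X_j)\ge\Psi(Z_j)+\psi\,(X_j-Z_j),\]
because either $Z_j=Y$ or $X_j\ge Z_j>Y$. Hence $\sum_j\Psi(X_j)\ge\sum_j\Psi(Z_j)\ge k\Psi(Y)$. The first term of (\ref{eq:win2}) is therefore at least $\Psi(Y)+\sum_j\Psi(Z_j)$.

Let $I=\{j:0\le j\le k,\ L_j\le Y\}$, which contains $0$. For $j\notin I$, the terms $\Psi(Z_j)$ and $-\Psi(L_j)$ cancel, and $C_j\ge0$. So the left side of (\ref{eq:win2}) is at least $\sum_{j\in I}\phi_Y(j)$. Finally, by (\ref{eq:win}),
\[\sum_{j\in I}(Y-L_j)=Y+\sum_{j=1}^kZ_j-\sum_{j=0}^kL_j\ge Y,\]
and (\ref{eq:star}) completes the proof.

\subsection{Proof of Theorem \ref{thm:tight}}\label{app:tight}

Set $P=((M-q)L_1+qL_2)/k>L_2$, so that $G(x)=(x-P)^2/2$. Set
\begin{equation}\label{eq:energy}
C_i=G(L_i)-\nu L_i,
\end{equation}
with $\nu>0$ small enough that the energies are positive. By (\ref{eq:id}), an ordered periodic schedule has $J\ge\theta$, with equality exactly when $W=0$ and all peaks equal $P$. The wrap-around schedule with $q$ copies of mode 2 and $X=P$ attains equality. Thus $J_{\rm w}=J^*=\theta$.

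An optimal periodic schedule has no redundant updates, since the energies are positive. If it has $n$ updates per period, then $kT=\sum_uL_u$ and $NT=nP-\sum_uL_u$. Its mean duration is therefore $kP/M$, which forces the fraction $q/M$.

If $k=1$, Lemma \ref{lem:sort} also gives $\hat X_j=P$. So the successor of update $j$ is update $j+N$, and any $M$ consecutive durations sum to $P$. The modes thus have period $M=N+1$. As $N$ and $N+1$ are coprime, every source meets both modes.

\subsection{Proof of Lemma \ref{lem:pat}}\label{app:pat}

Every track steps over each gap $(j,j+1)$ exactly once. Hence the number of tracks is the mean of $\pi(j)-j$. This is the average theorem for juggling sequences \cite{begw}. For small $\eta$, (\ref{eq:pat}) implies $\pi(j)<j+M$. Constants in $O(\eta)$ depend only on $N$ and $k$. The three cases below cover all pairs in the lemma.

\emph{Case 1: $k\ge3$, and $k$ is odd or $N\ge3$.} Let $d=\lfloor k/2\rfloor+1$, so that $d<k<2d<M$. Take
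\[P=Md+1,\qquad\Lambda=\{d^2,\ d^2+d,\ 2d^2,\ 2d^2+d\}.\]
Let $E\subset d\Z$ have consecutive gaps that repeat $M-1$ copies of $d^2$ and one copy of $d^2+d$. Then $E+dP=E$. The sets $E+cP$, $0\le c<d$, lie in distinct classes modulo $d$. Their union has period $P$ and has $M$ points per period. List it as $(t_j)$.

In $k-d$ of these sets, let $\pi$ send each point to the second next point of the set. In the others, let it send each point to the next one. This is a $0$-pattern with $2(k-d)+(2d-k)=k$ tracks.

Now take any $\eta$-pattern with $k$ tracks and small $\eta$. Modulo $d$, we have $t_{j+cM}=t_j+c+O(\eta)$ for $0\le c<d$, while a step along a track moves by $O(\eta)$. So these $d$ indices lie on distinct tracks. The same holds with $j+1$ in place of $j$. Since $2d>k$, the two families share a track. Hence $t_{j+1}-t_j$ is within $O(\eta)$ of an integer.

Round every gap to that integer, and put $t_0=0$. Both errors in (\ref{eq:pat}) become integers of size $O(\eta)$, so they vanish. Each track now lies in one class modulo $d$. The map $j\mapsto j+M$ advances the class by one, so all $d$ classes contain the same density of indices. In a balanced pattern, all tracks also have the same density. Then $d$ would divide $k$, contrary to $d<k<2d$.

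\emph{Case 2: $k=2$, $M\ge5$ and $M\ne6$.} Take five positive, rationally independent \emph{generators} $\alpha,\beta,\gamma,\delta,g$. Let $P=\alpha+\beta+\gamma+\delta+(M-4)g$. Let $\Lambda$ consist of the generators and the four composite labels
\begin{equation}\label{eq:comp}
P-\delta,\quad P-\alpha,\quad\alpha+\beta+\gamma+\delta,\quad\alpha+\delta.
\end{equation}

Write $h_j=t_{j+1}-t_j$. Call $j$ a \emph{cut} if $j$ and $j+1$ are on different tracks. If $j$ is not a cut, then $\pi(j)=j+1$. If $j<j'$ are consecutive cuts, then $\pi(j)=j'+1$, and this step spans $h_j,\dots,h_{j'}$. We obtain a $0$-pattern by letting $h_0,h_1,\dots$ repeat $\alpha,\beta,g,\dots,g,\gamma,\delta$ and placing the cuts at $0,M-2,M+1,2M-1$ modulo $2M$.

We first show that no $M$ labels, with repetitions allowed, sum to $2P$. Suppose they do, and that the labels (\ref{eq:comp}) occur $x_1,x_2,y,z$ times. Counting generators gives
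\[(M-2)(x_1+x_2)+3y+z=M.\]
The coefficients of $\alpha$ and $\delta$ give $x_i+y+z\le2$ for $i=1,2$. The case $x_1+x_2\ge2$ is excluded by $M\ge5$. If $x_1+x_2=1$, then $z=2$, which violates an inequality. If $x_1+x_2=0$, then $M=3y+z$ with $y+z\le2$, so $M\le4$ or $M=6$. This is excluded too.

Now take an $\eta$-pattern with two tracks and small $\eta$. If $j$ and $j+M$ were both cuts, $\pi$ would map $\{j,\dots,j+M-1\}$ onto $\{j+2,\dots,j+M+1\}$. The corresponding $M$ labels would sum to $2P+O(\eta)$, which is impossible. So one of $h_j$ and $h_{j+M}$ is within $\eta$ of a label. Since $|h_{j+M}-h_j|\le2\eta$, both are within $3\eta$ of that label.

Round all gaps to these labels. There are only finitely many sums of at most $M$ labels, so for small $\eta$ the result is a $0$-pattern. Its gaps have period $M$, and $M$ consecutive gaps sum to $P$. They must therefore be the $M$ generators making up $P$, in some cyclic order.

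Each label in (\ref{eq:comp}) can then start at no more than one residue modulo $M$. These labels advance the cut by $M-2$, $M-2$, $3$ and $1$, respectively. So the successive cuts form a closed walk in a directed graph on $\Z/M\Z$ with at most four edges, whose steps are $-2,-2,3,1$. Every non-empty proper selection of these steps has a sum of absolute value between $1$ and $4$, which is non-zero modulo $M$. The graph is therefore a single cycle with four edges.

It follows that $\pi(j)-j$ and $\ell_j$ have period $2M$, with four cuts per period. Both tracks are thus invariant under a shift by $2M$. The label $\alpha+\delta$ occurs once per period, hence on one track only. The pattern is not balanced.

\emph{Case 3: $N=2$ and $k\ge6$ is even.} Take $P$ and $\Lambda$ from Case 2 for the same $M$, and use the label set $P-\Lambda$. Define the dual of a pattern by keeping $(t_j)$ and setting
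\[\pi^*(\pi(j))=j+M,\qquad\ell^*_{\pi(j)}=P-\ell_j.\]
The dual of an $\eta$-pattern with $k'$ tracks is a $2\eta$-pattern with $M-k'$ tracks. Dualizing the example of Case 2 gives the required $0$-pattern.

Conversely, take an $\eta$-pattern with $k$ tracks and small $\eta$. Its dual has the form found in Case 2. On $\Z/2M\Z$, the permutation $\pi^*$ has two cycles and so is even. The shift by $M$ is a product of $M$ transpositions and is even too. Hence $\pi$ is an even permutation of $2M$ points, and it has at least two cycles. Each track projects onto one whole cycle, and the label $P-\alpha-\delta$ occurs at one residue only. So some tracks contain this label and others do not.

\subsection{Proof of Theorem \ref{thm:fail}}\label{app:fail}

\emph{From patterns to schedules.} Given a $0$-pattern with $k$ tracks, let update $j$ occupy $[t_j,t_{\pi(j)})$, and let its successor be $\sigma(j)=\pi^{-1}(j+M)$. Along $\sigma$, sampling and delivery times increase by at least $P-\max\Lambda>0$. The mean of $\sigma(j)-j$ is $M-k=N$, so $\sigma$ has $N$ orbits, which we take as the sources. This schedule has no idle time, and all its peaks equal $P$.

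For B) and C), take $P,\Lambda,\eta$ from Lemma \ref{lem:pat}. Replace each label $\ell$ by two modes, of durations $\ell+\epsilon\xi_\ell^+$ and $\ell-\epsilon\xi_\ell^-$. Here the numbers $\xi_\ell^\pm\in(0,1)$ are rationally independent and $\epsilon>0$ is small. Define the energies by (\ref{eq:energy}). In both cases below $G>0$ on $\Lambda$, so we can fix $\nu>0$ that makes the energies positive for all small $\epsilon$.

Let each unit follow its track without idling, starting from the first point $t_j\ge0$ of the track. It uses the longer version of a label when it is early relative to $t_j$, and the shorter one otherwise. Its deviation from $t_j$ never exceeds $\epsilon$. The schedule is thus ordered, and all peaks are within $2\epsilon$ of $P$. Identity (\ref{eq:id}) holds for it on $[0,T]$ up to bounded boundary terms. Hence its cost, and so $J^*$, is at most
\begin{equation}\label{eq:up}
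\theta+\frac{k}{N\min_iL_i}\max_{|x-P|\le2\epsilon}G(x).
\end{equation}

\emph{From schedules to patterns.} Take an ordered periodic schedule for this menu, with $n$ updates per period. By (\ref{eq:id}) and Lemma \ref{lem:sort},
\begin{equation}\label{eq:low}
NT(J-\theta)\ge\textstyle\sum_jG(\hat X_j)+\nu W.
\end{equation}
Let update $j$ be sampled at $t_j=s_j$ and delivered at $e_{\rho(j)}$, with ties broken periodically. Let $\ell_j$ be the label of its mode, and put $\pi(j)=\rho(j)+k$. By (\ref{eq:cap}), $\pi(j)>j$.

Fix $t$. The updates with $j\le A(t)<\pi(j)$ are the $A(t)-B(t)$ in progress and those with $A(t)-k<\rho(j)\le B(t)$. There are $k$ of them, so $\pi$ has $k$ tracks. The waits $s_{j+k}-e_j\ge0$ sum to $W$ over a period. We thus have a pattern whose errors in (\ref{eq:pat}) are at most
\begin{equation}\label{eq:err}
\max_j|\hat X_j-P|+W+\epsilon.
\end{equation}

A shift by $k!$ periods preserves each track. Over that shift, the durations and waits on each track sum to $k!\,T$. If (\ref{eq:err}) is at most $\eta$, the pattern is not balanced, so two tracks have different mode counts. Their difference is an integer vector $z$ with
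\begin{equation}\label{eq:z}
z\ne0,\qquad|z_i|\le k!\,n,\qquad\Big|\sum_iz_iL_i\Big|\le k!\,W.
\end{equation}
For every integer vector $z\ne0$, the sum $\sum_iz_iL_i$ is an affine function of $\epsilon$ with non-zero slope.

\emph{Part B.} Here (\ref{eq:up}) is $\theta+O(\epsilon^2)$. Suppose that, for arbitrarily small $\epsilon$, some periodic schedule with $n\le Q$ has $J\le J^*+\epsilon^2$. We may take it to be ordered. Since $kT=W+O(1)$, (\ref{eq:low}) gives $W=O(\epsilon^2)$ and $\hat X_j=P+O(\epsilon)$. So (\ref{eq:z}) holds for small $\epsilon$, with right side $O(\epsilon^2)$. But there are only finitely many possible $z$, and so $|\sum_iz_iL_i|\ge c\epsilon$ for some $c>0$ and all small $\epsilon$. This is a contradiction. Hence, for a small fixed $\epsilon$, every periodic schedule of length at most $Q$ costs more than $J^*+\epsilon^2$.

To obtain integer durations, first round them up to rationals, by a factor of at most $1+\zeta$. This cannot lower the infimum of the cost over periodic schedules of length at most $Q$. By stretching time, it raises $J^*$ by a factor of at most $1+\zeta$. The gap therefore survives for small $\zeta$. Then multiply the durations by a common denominator $b$ and the energies by $b^2$, which multiplies all costs by $b$.

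\emph{Part C.} Before defining the modes, scale $P,\Lambda,\eta$ together so that $P\in\Z+\frac12$, $\eta\ge1$ and $\max\Lambda\le P-2$. Then $G$ vanishes exactly on $[P-\frac12,P+\frac12]$. Choose a small $\epsilon\le\frac14$ for which the durations are rationally independent. This excludes only countably many values.

By (\ref{eq:up}), (\ref{eq:low}) and Lemma \ref{lem:per}, $J^*=\theta$, and the schedule constructed above attains it. An optimal periodic schedule would have $W=0$ and $|\hat X_j-P|\le\frac12$. Then (\ref{eq:z}) would contradict rational independence.

\emph{Part A.} Outside the three exceptional pairs, apply B) with $Q=M$.

For $(N,k)=(4,2)$ or $(2,4)$, take durations $1$ and $5$, $P=6$, and energies (\ref{eq:energy}) with a small $\nu>0$. Let $t_j=j$. If $k=2$, let $\pi(j)-j$ be $5$ when $4\mid j$ and $1$ otherwise. If $k=4$, exchange these two values. This is a $0$-pattern with $k$ tracks, so some schedule costs $\theta$. By (\ref{eq:id}), a wrap-around schedule of cost at most $\theta$ would have $X=6$ and $\Sigma=6k\in\{12,24\}$. However, six durations from $\{1,5\}$ sum to $2$ modulo $4$.

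For $N=k=2$, use the menu of Section \ref{sec:ex} with $P=43$ and $\nu=1$, so that $\theta=42$. The brackets in (\ref{eq:id}) equal $-\frac12,-\frac32,-\frac12$ for the three modes. Consider a list with $p$ durations $24$ and $q$ durations $32$. Let $Y=\Sigma/2=20+7p+11q$, so that $w=X-Y$. Using $x^2/2\ge|x|-\frac12$, we get
\begin{align*}
2T(J-42)&=4\big[\tfrac12(X-43)^2+X-Y\big]-2-p\\
&\ge4|Y-43|-4-p.
\end{align*}
This is non-negative if $|Y-43|\ge2$, because $p\le4$. The only other case is $(p,q)=(0,2)$, where it is zero. Hence $J_{\rm w}\ge42>4535/108\ge J^*$.

\subsection{Proof of Theorem \ref{thm:approx}}\label{app:approx}

For $\nu\ge0$, put
\[P=\min_i\Big[L_i+\sqrt{2(C_i+\nu L_i)}\Big],\qquad\theta=P-\frac{\nu k}N.\]
In (\ref{eq:id}), an update with $L_u\le P$ has a non-negative bracket. An update with $L_u>P$ has $G(X_u)\ge G(L_u)$. So $J^*\ge\theta$ by Lemma \ref{lem:per}.

As a function of $\nu$, $\theta$ is continuous and concave, and it tends to $-\infty$. Fix a maximizer. Call a mode \emph{tight} if it attains the minimum defining $P$. A tight mode has $L_i\le P$ and a zero bracket in (\ref{eq:id}). Its term in that minimum has derivative $L_i/(P-L_i)\in(0,\infty]$ with respect to $\nu$.

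The right derivative of $\theta$ is at most zero, so some tight mode, say mode 1, has $L_1\le kP/M$. If $\nu=0$, the wrap-around schedule with only this mode and $X=P$ is feasible and costs $\theta$, and we are done.

If $\nu>0$, the left derivative of $\theta$ is at least zero. So some tight mode, say mode 2, has $kP/M\le L_2<P$. It may coincide with mode 1. From $C_2\ge0$ we get
\begin{equation}\label{eq:nu}
\nu L_2\le\frac{(P-L_2)^2}2\le\frac{N^2P^2}{2M^2}.
\end{equation}
Since $(P-L_2)/L_2\le N/k$, the first inequality gives $\nu k/N\le(P-L_2)/2$. Hence $\theta\ge(P+L_2)/2$.

For lists made of modes 1 and 2, the value $Y=\Sigma/k$ runs from at most $P$ to at least $P$, in steps of at most $L_2/k$. Any $X\ge\max(Y,L_2)$ is feasible. Using $W=Mk(X-Y)/N$ and $T\ge X$ in (\ref{eq:id}) gives
\begin{equation}\label{eq:exc}
J_{\rm w}-\theta\le\frac M{NX}\Big[\frac{(X-P)^2}2+\frac{\nu k}N(X-Y)\Big].
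\end{equation}

First choose a list with $|Y-P|\le L_2/(2k)$, and take $X=\max(Y,L_2)$. The bracket in (\ref{eq:exc}) is at most $(Y-P)^2/2$. This is clear if $X=Y$. Otherwise $Y<L_2=X$, and the bracket is at most $(P-L_2)(P-Y)/2$. Therefore
\[J_{\rm w}-\theta\le\frac{ML_2}{8Nk^2}\le\frac{M}{8Nk^2}\,\theta.\]

Next choose a list with $P-L_2/k\le Y\le P$, and take $X=P$. By (\ref{eq:nu}) and (\ref{eq:exc}),
\[J_{\rm w}-\theta\le\frac{M\nu L_2}{N^2P}\le\frac P{2M}\le\frac\theta M.\]
Since $0<\theta\le J^*$, both bounds follow.

\end{document}
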